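# Tracking Changing Space Partitions at the Cost of a Static Tree Classifier

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ozkan, Vanli and Kozat gave an online classifier on a depth-$D$ tree that uses $O(Dp)$ operations per $p$-dimensional instance and has average regret $O(\sqrt{2^D/T})$ against the best fixed pruning. We keep both properties and add a guarantee for every node on every time interval, against both the region classifier of that node and the best linear rule in hindsight. The resulting classifier competes with piecewise linear models whose regions and rules change locally at unknown times. Earlier methods with such guarantees are slower by a factor $\log T$. We remove this factor, here and in online convex optimization on a ball. A second algorithm removes $\log T$ from the regret instead. Against every changing pruning, it pays only for the loss and the local choice of classifier in each space-time cell. We give matching lower bounds.**

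***Index Terms*—Online learning, classification, tree, concept change, strongly adaptive regret, computational complexity.**

## I. Introduction

A classifier for a fast data stream can spend little time on each instance, and it must keep working when the source changes. Such changes are often local. One part of the feature space may need a new rule or a finer partition while the rest stays as it was.

The self-organizing tree of Ozkan, Vanli and Kozat [1] meets the first requirement. It handles an instance in $O(Dp)$ operations, and its cumulative regret against every pruning is $O(\sqrt{2^DT})$. Its response to changes, however, is studied only experimentally, since the theorem of [1] compares it with one pruning over the whole stream.

We strengthen that theorem without increasing the order of its running time. Our competitor divides space and time into *cells*, each consisting of a tree node and a time interval, and it uses a separate rule in each cell. Known tools reach this class at the price of two logarithms of the horizon, one in the running time and one in the regret. We show that either can be removed.

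### A. Related Work

Efficient mixtures over prunings go back to [2], [3]. In [4], the nodes are treated as sleeping experts. With this reduction, Luo and Schapire [5] obtain, without tuning, regret of order roughly $\sqrt{mL\log(M/m)}$ against a pruning with $m$ leaves and loss $L$, where $M$ counts the traversed edges. Locally adaptive regression is developed along these lines in [6], [7]. The pruning is fixed in all of these results.

Changing competitors are studied in [8], and guarantees on every interval in [9], [10]. The methods of [11], [12] achieve regret $O(\sqrt{|I|\log T})$ on every interval $I$ by updating about $\log T$ learners per round. This overhead has been studied in its own right. The number of projections is reduced to one in [13], but all the learners are still updated. Lu and Hazan [14] reduce the overhead to $\log\log T$, with a slightly larger exponent of $|I|$ in the regret. To our knowledge, constant overhead has not been obtained at the rate $\sqrt{|I|\log T}$.

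Without a tree, Pasteris et al. [15] remove $\log T$ from the regret summed over a segmentation. For $K$ experts and segment lengths $N_c$, they obtain $O(\sum_c\sqrt{N_c\log K})$ by a recursion over dyadic time intervals. In a tree, a cell may receive its instances very unevenly, so dyadic cuts can break it into many parts of comparable size. Our second algorithm borrows their recursion over scales but never cuts a cell.

Several other ingredients are known. We use the separation of a bet into a size and a direction [16], projected gradient steps [17], the addition of bets [18], and deposits in the manner of [8]. Processing rounds in blocks is standard; see [19] for a recent use with interval regret. Our prediction rule is a case of defensive forecasting [20], and constant regret to a designated benchmark appears in [21], [22]. Corollary 1 uses conic lifting [23] and a gradient correction as in [12]. The mixers of Section IV use the multiplicative update of [24] with shifted weights, as in [25]. The new ingredients are the delayed update scheme of Lemma 1 and the arrangement of local mixers analyzed in Lemmas 2 and 3.

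### B. Summary of Contributions

1) We give a parameter-free classifier that retains the regret bound and the $O(Dp)$ complexity of [1] and is also competitive at every node on every interval (Theorem 1).
2) The same construction gives regret $O(\sqrt{|I|\log T})$ on all intervals in online convex optimization on a ball, with $O(p)$ operations per round (Corollary 1).
3) We give a classifier whose regret against changing prunings depends on the individual cell losses and has no $\log T$ factor (Theorem 2). For $D=0$, this replaces the segment lengths in the experts bound of [15] by the segment losses, up to an additive $\log K$ per segment.

The table compares orders of growth. Here $N_c$ and $L_c$ are the size and the loss of cell $c$. Norms of linear rules and additive logarithmic terms are omitted.

| Method | Competitor | Regret | Operations per instance |
|---|---|---|---|
| [1] | fixed pruning | $\sqrt{2^DT}$ | $Dp$ |
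| [4] with [11], [12] | changing pruning, linear rules | $\sum_c\sqrt{N_c\log(DT)}$ | $Dp\log T$ |
| Theorem 1 | both classes above | both bounds above | $Dp$ |
| Theorem 2 | changing pruning, region classifiers | $\sum_c\sqrt{L_c\log(D+2)}$ | $Dp+D^2\log(DT)$ |

Section II states the problem. Sections III and IV construct the two algorithms, Section V gives lower bounds, and Section VI lists what remains open.

## II. Problem Description

At time $t$, an instance $\boldsymbol x_t\in\mathbb R^p$ visits the nodes on a root-to-leaf path of a binary tree of depth $D$. Each visited node $n$ has a region classifier, which predicts the label $y_t\in\{-1,1\}$. We identify a randomized prediction with its mean. Thus node $n$ outputs $f_{t,n}\in[-1,1]$, our algorithm outputs $f_t\in[-1,1]$, and then $y_t$ is revealed. For real $z$, let

$$
\ell_t(z)=\tfrac12\max\{0,1-y_tz\},\qquad L_T(f)=\sum_{t\le T}\ell_t(f_t). \tag{1}
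$$

On $[-1,1]$, the function $\ell_t$ is affine and equals the probability of error. For a linear rule with larger outputs, it is half the hinge loss. Linear rules are applied to $\bar{\boldsymbol x}_t=\boldsymbol x_t/\max\{1,\|\boldsymbol x_t\|\}$.

The paths, outputs and labels are arbitrary sequences. In particular, the separators may be trained by the gradient rule of [1]. If that training is randomized, our bounds hold for each realization and hence in expectation. As in [1], we count arithmetic operations.

Theorem 1 of [1] states that its algorithm ATNC.Rnd uses $O(Dp)$ operations per instance and satisfies

$$
\max_{C}\ \frac1T\,E\big[L_T(f)-L_T(f^{(C)})\big]\le O\big(\sqrt{2^D/T}\big). \tag{2}
$$

Here $C$ ranges over the prunings, and $f^{(C)}$ follows the region classifier at the visited leaf of $C$. The proof in [1] chooses a learning rate from $T$. Restarting the mixture weights at powers of two removes this dependence.

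### A. Changing Partitions

For a node $n$ and a time interval $I$, let $n[I]$ be the set of times in $I$ at which $n$ is visited.

A *changing classifier* $\mathcal C$ on $[1,T]$ is a finite family of cells. A cell $c$ has a node $n_c$, an interval $I_c\subseteq[1,T]$ and a rule. The rule is either a region classifier of $n_c$ or a linear rule $\boldsymbol u_c^\top\bar{\boldsymbol x}_t$. For each $t$, the nodes $n_c$ with $t\in I_c$ must be the leaves of a pruning, each listed once.

The sets $n_c[I_c]$ therefore partition $[1,T]$. Let $N_c$ be the size of $n_c[I_c]$, and let $L_c$ be the loss of the rule on this set. The cumulative regret is

$$
R_T(\mathcal C)=L_T(f)-\sum_cL_c .
$$

Sums over cells always omit those with $N_c=0$. A change in one subtree leaves the cells outside that subtree intact.

## III. Tracking Tree Classifier With Constant Overhead

We call our first tracking tree classifier TTC.Fast. It runs beside an arbitrary online classifier, the *host*, whose outputs are $f_t^\circ\in[-1,1]$.

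*Theorem 1:* TTC.Fast needs no knowledge of $T$. It uses $O((D+1)p)$ operations on each instance, in addition to those of the host and the tree. For every $T$, with $\Lambda=\ln\big(2(D+1)T(T+1)^2\big)$, it satisfies the following.

1) $L_T(f)\le L_T(f^\circ)+1$.

2) For every node $n$ and interval $I\subseteq[1,T]$, with $L=\sum_{t\in n[I]}\ell_t(f_{t,n})$,
$$
\sum_{t\in n[I]}\ell_t(f_t)\le L+32\sqrt{L\Lambda}+281\Lambda .
$$

3) For every such $n$ and $I$ and every $\boldsymbol u\in\mathbb R^p$, with $N=|n[I]|$,
$$
\sum_{t\in n[I]}\big(\ell_t(f_t)-\ell_t(\boldsymbol u^\top\bar{\boldsymbol x}_t)\big)\le91\sqrt{(1+\|\boldsymbol u\|^2)N\Lambda}.
$$

In particular, with ATNC.Rnd as the host, the bound (2) and the $O(Dp)$ complexity both hold. In addition, for every changing classifier, $R_T(\mathcal C)$ is at most the sum of the regret terms in 2) or 3) over its cells.

*Proof of Theorem 1 and Construction of TTC.Fast:* We first construct a betting procedure that becomes rich whenever its inputs have a large sum on some interval. We then place such bettors at the nodes and predict so that none of them becomes rich. Finally, we count the operations.

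### A. Preliminaries: Updating One Time Scale per Step

A *bettor* in $\mathbb R^d$ works in steps $i=1,2,\dots$. It announces a stake $\boldsymbol\theta_i$, and then receives an input $\boldsymbol r_i$ with $\|\boldsymbol r_i\|\le1$ and a deposit $\epsilon_i>0$. Its capital is

$$
G_i=\sum_{j\le i}\big(\epsilon_j+\boldsymbol\theta_j^\top\boldsymbol r_j\big).
$$

Our bettor keeps the running sum $\boldsymbol s$ of its inputs and the running sum $q$ of their squared norms. For each $k\ge1$, it has an *account* with rate $\eta_k=2^{-k}/10$. The account stores a balance $W_k$, a direction $\boldsymbol z_k$ and snapshots $\boldsymbol s_k,q_k$, all initially zero. The stake is

$$
\boldsymbol\theta=\sum_k\eta_kW_k\big(\boldsymbol z_k+4\eta_k(\boldsymbol s-\boldsymbol s_k)\big). \tag{3}
$$

Define

$$
\xi_k=\eta_k\boldsymbol z_k^\top(\boldsymbol s-\boldsymbol s_k)+2\eta_k^2\big(\|\boldsymbol s-\boldsymbol s_k\|^2-(q-q_k)\big).
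$$

At step $i$, after updating $\boldsymbol s$ and $q$, the bettor *settles* the unique account $k$ with $i\equiv2^{k-1}\pmod{2^k}$. It performs, in this order,

$$
W_k\leftarrow W_k(1+\xi_k)+\epsilon_i,\qquad
\boldsymbol z_k\leftarrow\Pi\big(\boldsymbol z_k+\eta_k(\boldsymbol s-\boldsymbol s_k)\big),\qquad
(\boldsymbol s_k,q_k)\leftarrow(\boldsymbol s,q), \tag{4}
$$

where $\Pi$ is the projection onto the unit ball. Account $k$ is thus settled once every $2^k$ steps.

*Lemma 1:* The capital is always nonnegative. Suppose that, up to some step, all deposits are at least $\epsilon$ and the capital never exceeds $e^\Lambda\epsilon$, where $\Lambda\ge1$. Then every interval $I$ of these steps satisfies

$$
\Big\|\sum_{i\in I}\boldsymbol r_i\Big\|\le11\sqrt{V\Lambda}+80\Lambda,\qquad V=\sum_{i\in I}\|\boldsymbol r_i\|^2 . \tag{5}
$$

*Proof:* Fix an account $k$ and drop its index from $\eta,W,\boldsymbol z,\xi$. Put

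$$
\boldsymbol S=\boldsymbol s-\boldsymbol s_k,\qquad\sigma=\eta\|\boldsymbol S\|,\qquad v=\eta^2(q-q_k).
$$

At most $2^k$ inputs have arrived since the last settlement, or since the start if there was none. Hence $\sigma\le1/10$ and $v\le1/200$, which gives

$$
|\xi|\le1.2\,\sigma+2v\le0.13,\qquad \xi^2\le1.5\,\sigma^2+v. \tag{6}
$$

These inputs satisfy $\sum_{a<b}\boldsymbol r_a^\top\boldsymbol r_b=\frac12(\|\boldsymbol S\|^2-(q-q_k))$. The $k$th term of (3) has therefore earned exactly $W\xi$ on them. It follows that, after every step,

$$
G=\sum_kW_k(1+\xi_k).
$$

All terms are nonnegative by (6). This proves the first claim, and it shows that a freshly settled balance is at most $G$.

Now consider one *period* of account $k$, meaning the $2^k$ steps between two consecutive settlements. Since $\ln(1+\xi)\ge\xi-\xi^2$ for $\xi\ge-1/2$, (6) gives

$$
\ln(1+\xi)\ge\eta\boldsymbol z^\top\boldsymbol S+\tfrac12\sigma^2-3v .
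$$

Let $\boldsymbol u$ be a unit vector and let $\boldsymbol z'$ be the updated direction. Projection does not increase the distance to $\boldsymbol u$, so

$$
\|\boldsymbol z'-\boldsymbol u\|^2\le\|\boldsymbol z-\boldsymbol u\|^2+2\eta(\boldsymbol z-\boldsymbol u)^\top\boldsymbol S+\sigma^2 .
$$

The terms in $\sigma^2$ cancel when we combine these inequalities:

$$
\eta\boldsymbol u^\top\boldsymbol S\le\ln(1+\xi)+3v+\tfrac12\big(\|\boldsymbol z-\boldsymbol u\|^2-\|\boldsymbol z'-\boldsymbol u\|^2\big). \tag{7}
$$

Sum (7) over the periods contained in $I$. The balance is at least $\epsilon$ before the first of them and at most $e^\Lambda\epsilon$ after the last. Deposits only increase it, so the logarithms sum to at most $\Lambda$. The distance terms telescope to at most 2.

At most $2\cdot2^k=1/(5\eta)$ steps of $I$ lie outside these periods. This remains true if $I$ contains no period. Consequently, for every $k\ge1$,

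$$
\Big\|\sum_{i\in I}\boldsymbol r_i\Big\|\le\frac{4\Lambda}{\eta_k}+3\eta_kV .
$$

The case $V=0$ is trivial. Otherwise take the largest $\eta_k\le\sqrt{\Lambda/V}$. Then $1/\eta_k\le20+2\sqrt{V/\Lambda}$, and (5) follows. □

*Remark 1:* Delaying updates normally replaces a sum of squared inputs by the square of their sum, which can be $2^k$ times larger. The term $4\eta_k(\boldsymbol s-\boldsymbol s_k)$ in (3) earns this difference back. Its coefficient is a scalar, so these corrections can be merged across all accounts.

### B. Definition of the Algorithm and Its Guarantees

Each node $n$ has a scalar bettor with stake $a_{t,n}$ and a bettor in $\mathbb R^{p+1}$ with stake $\boldsymbol b_{t,n}$. They take a step only when $n$ is visited. At time $t$, form the affine function

$$
F_t(z)=(f_t^\circ-z)+\sum_{n\text{ visited}}\Big(a_{t,n}(f_{t,n}-z)+\boldsymbol b_{t,n}^\top(\bar{\boldsymbol x}_t,z)\Big). \tag{8}
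$$

If $F_t(1)\ge0$, set $f_t=1$. Otherwise, if $F_t(-1)\le0$, set $f_t=-1$. In the remaining case, let $f_t$ be the zero of $F_t$ in $(-1,1)$.

After seeing the label, put $g_t=\frac12\operatorname{sgn}(y_t-f_t)$, with $\operatorname{sgn}0=0$. The two bettors at each visited node receive the inputs

$$
g_t(f_{t,n}-f_t)\qquad\text{and}\qquad g_t\,(\bar{\boldsymbol x}_t,f_t), \tag{9}
$$

both of norm at most 1. Each also receives the deposit $\epsilon_t=1/(2(D+1)t(t+1))$.

We use two facts:

$$
g_tF_t(f_t)\le0,\qquad\quad \ell_t(f_t)-\ell_t(z)\le g_t(z-f_t)\quad\text{for all }z\in\mathbb R. \tag{10}
$$

The first holds because $g_t\le0$ when $f_t=1$, and $g_t\ge0$ when $f_t=-1$. The second is immediate if $f_t=y_t$. Otherwise $g_t=y_t/2$, and it follows from $\ell_t(z)\ge(1-y_tz)/2$.

The deposits to all bettors total at most 1. Summing the first fact over time shows that, after any time $t$,

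$$
\sum_{\text{bettors}}G+\sum_{\tau\le t}g_\tau(f_\tau^\circ-f_\tau)\le1. \tag{11}
$$

Capitals are nonnegative, so (10) and (11) prove part 1).

Inequality (11) also bounds every capital by $T+1=e^\Lambda\epsilon_T$ up to time $T$. Hence (5) applies to every bettor. Note that $n[I]$ is an interval of steps for the bettors at $n$.

For part 2), let $R=\sum_{t\in n[I]}\ell_t(f_t)-L$, and assume $R\ge0$. For the scalar bettor,

$$
V\le\sum_{t\in n[I]}\big(\ell_t(f_t)-\ell_t(f_{t,n})\big)^2\le2L+R .
$$

By (10) and (5),

$$
R\le11\sqrt{2L\Lambda}+11\sqrt{R\Lambda}+80\Lambda .
$$

Substituting $11\sqrt{R\Lambda}\le R/2+60.5\Lambda$ proves the claim.

For part 3), (10) bounds the regret by the inner product of $(\boldsymbol u,-1)$ with the sum of the vector inputs on $n[I]$. The norm of this sum is at most

$$
\min\{N,\ 11\sqrt{N\Lambda}+80\Lambda\}\le91\sqrt{N\Lambda}.
$$

The Cauchy–Schwarz inequality gives part 3).

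### C. Efficient Implementation

The stake (3) equals $\boldsymbol\alpha+\beta\boldsymbol s$, where

$$
\boldsymbol\alpha=\sum_k\eta_kW_k(\boldsymbol z_k-4\eta_k\boldsymbol s_k),\qquad\beta=4\sum_k\eta_k^2W_k. \tag{12}
$$

A step changes exactly one term of each sum, so we subtract the old term and add the new one. Its index is one more than the number of trailing binary zeros of the step counter. An account is allocated when it is first settled. A step therefore costs $O(d)$ operations in the worst case.

Each instance involves $2(D+1)$ bettors of dimension at most $p+1$ and one scalar linear equation. This completes the proof of Theorem 1. □

**Algorithm 1: TTC.Fast, at time $t$.**

1. Route $\boldsymbol x_t$ and obtain $f_t^\circ$ and the outputs $f_{t,n}$ on its path.
2. Read the stakes at the visited nodes using (12).
3. Compute $f_t$ from (8), and predict $1$ with probability $(1+f_t)/2$.
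4. Observe $y_t$ and pass the inputs (9) to the bettors on the path.
5. In each of these bettors, settle one account by (4) and update (12).
6. Update the host, the region classifiers and the separators.

Lemma 1 also applies outside classification.

*Corollary 1:* Consider online convex optimization on the unit ball of $\mathbb R^p$, with subgradients of norm at most 1. An algorithm that uses one subgradient and $O(p)$ operations per round has regret $O(\sqrt{|I|\ln(T+1)})$ on every interval $I\subseteq[1,T]$, for all $T$.

*Proof:* Run one bettor in $\mathbb R^{p+1}$ with deposits $1/(t(t+1))$. Let $\boldsymbol\theta^+$ be the projection of its stake $\boldsymbol\theta$ onto the cone $\mathcal K=\{(\boldsymbol w,a):\|\boldsymbol w\|\le a\}$. This projection has a closed form that costs $O(p)$ operations. The remainder $\boldsymbol\theta^-=\boldsymbol\theta-\boldsymbol\theta^+$ is orthogonal to $\boldsymbol\theta^+$ and has a nonpositive inner product with every point of $\mathcal K$.

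Write $\boldsymbol\theta^+=a(\boldsymbol w_t,1)$, taking $\boldsymbol w_t=\boldsymbol0$ if $a=0$, and play $\boldsymbol w_t$. For the subgradient $\boldsymbol d_t$, set $\boldsymbol r=\frac12(-\boldsymbol d_t,\boldsymbol d_t^\top\boldsymbol w_t)$, which is orthogonal to $\boldsymbol\theta^+$. If $\boldsymbol r^\top\boldsymbol\theta^->0$, remove from $\boldsymbol r$ its component along $\boldsymbol\theta^-$. Give the result $\boldsymbol r_t$ to the bettor.

Then $\|\boldsymbol r_t\|\le1$ and $\boldsymbol\theta^\top\boldsymbol r_t\le0$, so the capital stays at most 1. Moreover, $\boldsymbol d_t^\top(\boldsymbol w_t-\boldsymbol u)\le2(\boldsymbol u,1)^\top\boldsymbol r_t$ for every $\|\boldsymbol u\|\le1$. Apply (5) with $\Lambda=2\ln(T+1)$, or the trivial bound if $|I|\le\Lambda$. □

## IV. Removing the Horizon From the Regret

We now allow $K\ge1$ region classifiers at each node, and put $\Delta=K(D+1)$. The setting of [1] is $K=1$.

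*Theorem 2:* There is an algorithm TTC.Opt, which needs no knowledge of $T$, such that

$$
R_T(\mathcal C)\le c_0\sum_c\Big(\sqrt{L_c\ln(2\Delta)}+\ln(2\Delta)\Big) \tag{13}
$$

for every $T$ and every changing classifier $\mathcal C$ whose rules are region classifiers. Here $c_0$ is an absolute constant. At time $t$, the algorithm uses $O(K(D+1)^2\ln(2\Delta t))$ operations in addition to running the tree and its classifiers.

*Proof of Theorem 2 and Construction of TTC.Opt:* Let $\rho$ be the smallest power of 4 with $\rho\ge64\Delta$. Put

$$
\kappa=\ln\rho,\qquad\gamma=1/100,\qquad b_j=\rho^{j-6}.
$$

We define one mixer for each node and scale. We then group the cells of the competitor by scale and sum the resulting inequalities.

### A. Local Mixers

For every node $n$ and level $j\ge1$, the *mixer* $(n,j)$ predicts whenever $n$ is visited. By $(n,0)$ we mean the first classifier of $n$.

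The *options* of $(n,j)$ are the $K$ classifiers of $v$ and the mixer $(v,j-1)$, for every node $v$ at or below $n$. An option is awake when its node is visited. At most $2\Delta\le\rho/32$ options are awake at once. The option $(n,j-1)$ is the *default*.

The rates at level $j$ are

$$
\mathcal E_j=\big\{\gamma/\sqrt m:\ m\text{ is a power of }4,\ \max\{1,b_j\}\le m\le\rho^j\big\},
$$

and $\bar\eta_j$ is the largest of them. While $t\le1/\bar\eta_j$, the mixer is dormant and copies its default.

Afterwards, it keeps a weight $W_{i,\eta}$ for every option $i$ and rate $\eta\in\mathcal E_j$. All weights start at 1, except that the weight of the default at rate $\bar\eta_j$ starts at $\rho$. The mixer averages its awake options with coefficients proportional to $\sum_\eta\eta(W_{i,\eta}-1)$. If all coefficients vanish, it uses the default.

Let $h_t$ be the loss of the mixer and $\ell_{t,i}$ that of option $i$. The weights of awake options are updated by

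$$
W_{i,\eta}\leftarrow\max\big\{1,\ W_{i,\eta}\big(1+\eta(h_t-\ell_{t,i})\big)\big\}. \tag{14}
$$

Once the loss of the mixer since initialization reaches $\rho^{j+6}$, its weights are initialized again and a new *epoch* begins. This resets no other mixer.

TTC.Opt follows the root mixer at the highest nondormant level, or at level 0 if there is none. All higher root mixers give the same output.

At time $t$, at most $6+2\log_\rho t$ levels are nondormant, and each has $O(\ln\rho)$ rates. The path contains $D+1$ mixers per level, and resets are carried out with time stamps. This gives the stated complexity.

*Lemma 2:* Fix a mixer at level $j$ and an interval $I$, and let $H$ be its loss during $I$. For an option $i$, let $H_i$ and $X_i$ be the losses of the mixer and of the option at the times in $I$ when $i$ is awake. Then, for all $\eta\in\mathcal E_j$,

$$
H_i\le e^{4\eta}X_i+\frac\kappa\eta\big(53+26H\rho^{-j-6}\big). \tag{15}
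$$

If $I=[1,T]$ and $i$ is the default, then also

$$
H\le e^{4\bar\eta_j}X_i. \tag{16}
$$

*Proof:* Let $\Phi(W)=W-1-\ln W\ge0$. Consider an update from $W$ to $W'$, and put $r=h_t-\ell_{t,i}$ and $\delta=\ln(W'/W)$. We claim that

$$
\Phi(W')-\Phi(W)\le\eta(W-1)r+2\eta|\delta|. \tag{17}
$$

If $W'=W(1+\eta r)$, the left side equals $\eta(W-1)r+e^\delta-1-\delta$, and $e^\delta-1-\delta\le\delta(e^\delta-1)\le\eta|\delta|$. Otherwise $W'=1$ and $W\le2$. The left side is then nonpositive. The right side is nonnegative, because $W-1\le2\ln W=2|\delta|$.

In each round, the terms $\eta(W-1)r$ sum to zero by the definition of the output. For one weight, from the start of an epoch,

$$
\sum|\delta|=2\sum\max\{\delta,0\}-\ln(W/W_{\rm initial}),\qquad\max\{\delta,0\}\le\eta h_t .
$$

The logarithm is nonnegative for every weight that starts at 1. For the weight that starts at $\rho$, denote it by $x$, so that $x\ge-\kappa$.

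Let $H'$ be the loss so far in the epoch. Since $\sum_{\eta\in\mathcal E_j}\eta^2\le\frac43\bar\eta_j^2$, summing (17) gives

$$
\sum_{i,\eta}\Phi(W_{i,\eta})\le\Phi(\rho)-2\bar\eta_jx+\frac\rho6\,\bar\eta_j^2H'. \tag{18}
$$

We have $H'\le2\rho^{j+6}$ and $\bar\eta_j^2\le\gamma^2\rho^{6-j}$. The right side of (18) is thus at most $\rho+\gamma^2\rho^{13}/3$. As $W\le2\Phi(W)+2$, all weights lie in $[1,\rho^{13}]$.

By (14), the sum of $\ln(1+\eta r)$ for option $i$ over any subinterval of an epoch is therefore at most $13\kappa$. At most $2+H\rho^{-j-6}$ epochs meet $I$. Also,

$$
\ln(1+\eta r)\ge\eta(h_t-\ell_{t,i})-\eta^2(h_t+\ell_{t,i}). \tag{19}
$$

Counting only nondormant rounds in $H_i$ and $X_i$, we obtain

$$
(1-\eta)H_i\le(1+\eta)X_i+\frac{13\kappa}\eta\big(2+H\rho^{-j-6}\big).
$$

Dormant rounds add at most $1/\bar\eta_j\le\kappa/\eta$ to $H_i$. This proves (15).

For (16), convexity of $x\mapsto\Phi(\rho e^x)$ gives $\Phi(\rho e^x)-\Phi(\rho)\ge(\rho-1)x$. If $x>0$, then (18) implies $x\le\bar\eta_j^2H'$, and this inequality is trivial if $x\le0$. Let $X'$ be the loss of the default so far in the epoch. By (14) and (19),

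$$
(1-2\bar\eta_j)H'\le(1+\bar\eta_j)X'.
$$

Sum over the epochs, and note that the two losses agree in dormant rounds. □

### B. Grouping the Cells of the Competitor

Fix $\mathcal C$. Give each nonempty cell the *mass* $\mu_c=1+L_c/\kappa$, and each empty cell mass 0. Put

$$
\mu=\sum_c\mu_c,\qquad\Sigma=\sum_c\sqrt{\mu_c}\ge\sqrt\mu .
$$

Call $(n,I)$ a *block* if both of the following hold:

- The node $n$ is an inner node or a leaf of the competitor's pruning at every time in $I$.
- The interval of every cell at or below $n$ is either contained in $I$ or disjoint from it.

The cells of the first kind belong to the block and partition $n[I]$. The mass of the block is their total mass.

The interval of a block divides into *segments*. These are the intervals of its cells at $n$ and the maximal subintervals on which $n$ is an inner node. Any union of consecutive segments gives a block at $n$. A segment on which $n$ is an inner node also gives a block at each child.

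We now split a block of mass below $\rho^j$ into *pieces*. Put $s=\rho^{j-1}$, and call a mass heavy if it is at least $s$ and light otherwise. A light block is a single piece. A heavy block of mass $M$ is processed as follows.

1) Scan its segments in order. Each heavy segment forms its own group. Consecutive light segments are merged greedily as long as their total stays light.
2) Each light group is a piece. A heavy segment that is a cell is also a piece.
3) Replace every other heavy segment by its two child blocks. A light child is a piece, and a heavy child is processed in the same way.

Two consecutive groups have total mass at least $s$, so step 1) produces at most $2M/s+1\le3M/s$ groups. Each group directly gives at most two pieces. The heavy blocks processed at any one depth have total mass below $\rho s$. Hence there are at most $6\rho(D+1)\le\rho^2$ pieces in all. We discard those of mass 0, which contain no instances.

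Let $J$ be the largest integer with $b_J\le\mu$. Then $J\ge6$ and $\mu<\rho^J$. Split the block $(\text{root},[1,T])$ with $j=J$, and call the family of pieces $\mathcal P_J$. For $j=J-1,\dots,1$, obtain $\mathcal P_j$ by splitting the light pieces of $\mathcal P_{j+1}$.

By induction, the pieces of $\mathcal P_j$ partition the nonempty cells of mass below $\rho^j$. All pieces of $\mathcal P_1$ are heavy cells. A block that survives several levels counts as a separate piece at each of them.

For $P\in\mathcal P_j$, let $m_P$ be the smallest power of 4 that is at least $\max\{\mu(P),b_j\}$, where $\mu(P)$ is the mass of $P$. Then $\eta_P=\gamma/\sqrt{m_P}$ belongs to $\mathcal E_j$.

*Lemma 3:* With sums taken over the pieces at all levels,

$$
\sum_P\sqrt{m_P}\le28\,\Sigma,\qquad\quad\sum_{P\ni c}\frac1{\sqrt{m_P}}\le\frac8{\sqrt{\mu_c}}\quad\text{for each nonempty cell }c. \tag{20}
$$

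*Proof:* A cell $c$ lies in one piece at each level $j\le J$ with $\mu_c<\rho^j$. At most six of these levels have $b_j<\mu_c$. The remaining levels satisfy

$$
\sum_{j:\,b_j\ge\mu_c}b_j^{-1/2}\le2\mu_c^{-1/2}. \tag{21}
$$

Since $m_P\ge\max\{\mu_c,b_j\}$, the second inequality follows.

Let $M_j$ be the total mass of the cells with $\mu_c<\rho^j$. At most $M_j\rho^{1-j}$ of the blocks split at level $j$ are heavy. With $|\mathcal P_{J+1}|=1$, this gives

$$
|\mathcal P_j|\le|\mathcal P_{j+1}|+M_j\rho^{3-j}.
$$

Summing geometric series,

$$
\sum_{j\le J}|\mathcal P_j|\sqrt{b_j}\le2\sqrt{b_J}+2\sum_jM_j\rho^{-j/2}\le2\sqrt\mu+4\Sigma\le6\Sigma. \tag{22}
$$

For $P\in\mathcal P_j$, subadditivity of the square root and the inequality $\sqrt{\max\{a,b\}}\le\sqrt b+a/\sqrt b$ give

$$
\frac{\sqrt{m_P}}2\le\sum_{c\in P:\,\mu_c>b_j}\sqrt{\mu_c}\ +\ \sqrt{b_j}\ +\sum_{c\in P:\,\mu_c\le b_j}\frac{\mu_c}{\sqrt{b_j}} .
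$$

Over all pieces, the first terms sum to at most $6\Sigma$, the second to at most $6\Sigma$ by (22), and the third to at most $2\Sigma$ by (21). □

### C. Summing Over the Levels

Let $Q=(n,I)$ be a block split at level $j$, and let $H(Q)$ be the loss of mixer $(n,j)$ on $n[I]$. Each piece $P$ of $Q$ specifies an interval and an option of this mixer. For a heavy cell, the option is its classifier. For a light block at node $v$, it is the mixer $(v,j-1)$. Let $X(P)$ be the loss of that option on the piece. It equals $L_c$ in the first case and $H(P)$ in the second.

Apply (15) to each piece at rate $\eta_P$, and sum. The left sides add up to $H(Q)$. On the right, each $H$ is at most $H(Q)$, and the total coefficient of these terms is at most

$$
\rho^2\cdot\frac{26\kappa\rho^{j/2}}\gamma\cdot\rho^{-j-6}\le\gamma\rho^{-j/2}\le\min_P\eta_P,
$$

where we used $\rho\ge64$. Moving these terms to the left gives

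$$
H(Q)\le\sum_{P\text{ piece of }Q}e^{6\eta_P}\Big(X(P)+\frac{53\kappa}{\eta_P}\Big). \tag{23}
$$

Unroll (23) from level $J$ down to level 1. By (20), the loss of the root mixer at level $J$ is at most

$$
\sum_ce^{48\gamma/\sqrt{\mu_c}}L_c+e^{48\gamma}\,\frac{53\cdot28}\gamma\,\kappa\Sigma .
$$

For $j>J$ we have $b_j>\mu$, so $\sum_{j>J}\bar\eta_j\le2\gamma/\sqrt\mu$. By (16), passing from level $J$ to the output of TTC.Opt multiplies the loss by at most $e^{8\gamma/\sqrt\mu}$.

Since $\mu\ge\mu_c$, the final coefficient of $L_c$ is at most $e^{1/\sqrt{\mu_c}}\le1+2/\sqrt{\mu_c}$. Using $L_c\le\kappa\mu_c$, we conclude that $R_T(\mathcal C)=O(\kappa\Sigma)$. Finally, $\kappa\sqrt{\mu_c}\le\sqrt{\kappa L_c}+\kappa$ and $\kappa\le8\ln(2\Delta)$. This proves Theorem 2. □

*Remark 2:* If ATNC.Rnd is supplied as a second classifier at each node, then (13) for a single root cell shows that TTC.Opt also satisfies (2). Using TTC.Opt as the host in Theorem 1 then gives all our classification bounds at once, at the running time of Theorem 2.

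## V. Lower Bounds

*Proposition 1:* Fix any online algorithm.

1) Let $K\ge2$, and fix any routing and any valid choice of nodes and intervals for the cells. There are classifier outputs, labels and cell rules for which
$$
R_T(\mathcal C)\ge\frac14\sum_c\sqrt{N_c\min\{N_c,\lfloor\log_2K\rfloor\}} .
$$

2) Let $\Delta\ge2$, let all instances follow one path, and fix any segmentation of $[1,T]$. The same bound holds with $\Delta$ in place of $K$, for a changing classifier whose nonempty cells have these segments as their intervals.

*Proof:* Draw the labels independently and uniformly. The expected loss of the algorithm is $T/2$.

For a cell $c$, put $k=\min\{N_c,\lfloor\log_2K\rfloor\}$. Divide its instances into $k$ runs, each of length at least $N_c/(2k)$. Let the classifiers at its node realize all $2^k$ sign patterns that are constant on each run.

A sum of $N$ uniform signs has expected absolute value at least $\sqrt{N/2}$ [26]. The best pattern therefore has expected loss at most $N_c/2-\sqrt{kN_c}/4$. Summing over the cells proves 1) for some label sequence.

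For 2), distribute the patterns among all $\Delta$ classifiers on the path. In each segment, prune at the node of the best one. The cells off the path are empty. □

Since $L_c\le N_c$, part 2) matches (13) up to a constant factor whenever all $N_c\ge\ln(2\Delta)$. Under the same condition, part 1) matches it for every arrangement of cells when $K\ge D+2$.

*Remark 3:* The factor $\sqrt{\ln T}$ in Theorem 1 cannot be dropped while part 1) holds for every host. The argument is that of [21], [22]. Let the host output 0 and the root classifier output 1. By part 1), $Y=2+\sum_ty_tf_t$ is nonnegative, and $E[Y]=2$ under uniform labels. If the regret to the root classifier is always at most $R$, then $Y\ge\sum_ty_t-2R$. Markov's inequality gives $\Pr\{\sum_ty_t\ge2R+\sqrt T\}\le2/\sqrt T$, and the binomial tail then forces $R=\Omega(\sqrt{T\ln T})$.

## VI. Conclusion

The guarantee of [1] extends from one fixed pruning to every node and every time interval, with linear rules chosen in hindsight, at the same $O(Dp)$ cost per instance. With more computation, the regret against changing prunings can be bounded cell by cell with no $\log T$ factor.

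The results have several limits. We do not obtain (13) in $O(Dp)$ time, and this remains open. TTC.Fast stores $O(2^Dp\log T)$ numbers, compared with $O(2^Dp)$ in [1]. The constants are not optimized, and $c_0$ is large. Finally, as in [1], the competitor uses the same routing as the algorithm, so we make no claim about separators chosen in hindsight.
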